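# Lower Bounds for Cartesian Genetic Programming in Evolving Conjunctions from Sampled Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Kalkreuth and Opris recently bounded the runtime of Cartesian Genetic Programming (CGP) on conjunctions of $n$ inputs with the complete training set. They obtained a better bound when equally good offspring are accepted, and observed in experiments that sampled training sets save fitness evaluations. We prove limits on both effects for the (1+1) CGP with single active-gene mutation, uniform initialisation and $n-1\le D=O(n)$ AND gates.

Let $k\to\infty$ with $k\le n^{1/5}$. On a static training set of $s\ge k^32^k$ random rows, reaching generalisation error below $2^{-k}$ takes $k^{2\pm o(1)}$ evaluations with high probability, under strict and non-strict selection alike. Hence fitting $s$ random rows takes at least $(\log s)^{2-o(1)}$ evaluations when $s\to\infty$ and $\log s\le n^{1/5}$. Tree-based GP is known to fit polynomially many rows in $O(\log n)$ evaluations.

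On the complete training set, strict selection also needs $k^{2\pm o(1)}$ evaluations to reach this error, but non-strict selection needs at most $k^{9/5+o(1)}$. Neutral moves thus give a polynomial speedup from random initial programs, and sampling removes it.

## 1 Introduction

Genetic Programming (GP) searches for programs that reproduce given input-output examples. Tree-based GP (TGP) stores an expression tree, into which a mutation can insert a node anywhere. Cartesian GP (CGP) [12] stores a fixed row of gates, each reading only from inputs and earlier gates. A newly activated gate therefore lies before the gate that calls it and has fewer gates to call in turn. Active gates tend to gather at the start of the row, which is known empirically as *positional bias* [2, 7].

Dang, Kalkreuth and Opris [3] analysed CGP on the conjunction of $n$ inputs with $D\ge n-1$ gates. For the complete training set they proved expected runtimes $O(nD^5)$ under strict selection and $O(nD^4)$ under non-strict selection, and attributed the difference to neutral moves. Their lower bound for conjunctions concerns a specially built initial program. Since the complete training set has $2^n$ rows, practical runs use a sample. The experiments in [3] show that this reduces the number of evaluations, but the analysis is left open there.

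TGP fits a random sample of polynomial size in $O(\log n)$ expected evaluations [10]. We ask whether CGP can match this, and how much neutral moves help on a sample.

**Our contribution:** We consider single active-gene mutation, uniform initialisation and $n-1\le D=O(n)$. Let $T_k$ be the number of evaluations until the program uses $k$ variables, that is, until its generalisation error is below $2^{-k}$. For $k\to\infty$ with $k\le n^{1/5}$, Theorems 8, 10 and 11 give the following values of $T_k$ with high probability.

| Training set | Strict selection | Non-strict selection |
|---|---|---|
| $s\ge k^32^k$ random rows | $k^{2\pm o(1)}$ | $k^{2\pm o(1)}$ |
| complete | $k^{2\pm o(1)}$ | at most $k^{9/5+o(1)}$ |

Each $k^{o(1)}$ factor is a power of $\log k$. In particular, fitting a sample of size $n^{\Theta(1)}$ takes at least $(\log n)^{2-o(1)}$ evaluations (Corollary 9), so CGP is provably slower than TGP here. Our upper bounds concern $T_k$ and do not cover the removal of the last $O(\log^3s)$ training errors.

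The cause is positional bias. Define the position of a gene as the probability that a mutation redirects it to a gate. The program mostly grows when a gene reading a variable is redirected to a gate reading two variables. This replaces a position $u$ by two positions averaging $u/2$, so their sum stays roughly constant as the program grows. With $\ell$ variables, a mutation then adds another with probability about $1/\ell$.

Neutral moves can break this conservation law by exchanging a gate for one at a higher position. On a sample, however, such an exchange is decided by sampling noise. We show that it is almost always rejected, because the more frequent exchanges of single variables have already optimised that noise.

**Related work:** The TGP results of Mambrini and Oliveto [10] were extended by Lissovoi and Oliveto [9] and by Doerr, Lissovoi and Oliveto [5]. Dang, Kalkreuth and Opris have also analysed CGP on the MAX problem [4]. We know of no earlier runtime analysis of CGP on sampled conjunctions.

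Several ideas come from probability theory. Janson [8] approximates the descendants of a vertex in a random acyclic graph by a branching process and uses a position-weighted martingale. With splitting steps alone, our process would essentially be a self-similar fragmentation as studied by Bertoin and Gnedin [1], and the sum of positions its intrinsic martingale. The product used in Section 5 is a multiplicative martingale in the sense of Neveu [13]. The new work lies in handling selection, which replaces whole subtrees and depends on the sample.

## 2 Preliminaries

The logarithm $\log$ has base 2. Throughout, $\gamma\ge1$ is a constant and
$$n-1\le D\le\gamma n,\qquad k\le n^{1/5}.\tag{A}$$
The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change between occurrences. We assume that $k$ is large. "With high probability" (w.h.p.) means with probability tending to 1 as $k\to\infty$. Standard probabilistic tools are listed in the appendix.

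### 2.1 Cartesian Genetic Programming

We use the model of [3]. Nodes $1,\dots,n$ are inputs and nodes $n+1,\dots,n+D$ are AND gates. Each gate has two connection genes, each naming an earlier node, and one output gene may name any node. The function genes cannot change, so we ignore them. A gate is *active* if it can be reached from the output gene. The output gene and the genes of active gates are also called active.

*Single active-gene mutation* (SAM) [6] repeatedly picks a gene uniformly and gives it a different admissible value, chosen uniformly. It stops after changing a gene that is active in the parent.

The (1+1) CGP starts from a uniformly random genotype. In each iteration it creates one offspring by SAM and accepts it if its fitness is at least as good. The (1+1) CGP\* accepts only strict improvements.

### 2.2 Learning Conjunctions with GP

The target is $x_1\wedge\dots\wedge x_n$, and the fitness, to be minimised, is the number of misclassified training rows. A program computes the conjunction of the set $S$ of variables reached from its output. We call $|S|$ its *level*. Its generalisation error under the uniform distribution is $2^{-|S|}-2^{-n}$. Let $T_k$ be the first iteration with level at least $k$.

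On the complete training set, fitness depends only on the level. A *sampled training set* consists of $s\ge k^32^k$ independent uniform rows, drawn once before the run. Let $U(A)$ be the number of these rows in which all variables of $A$ are true. The fitness is $U(S)$ minus the number of all-true rows, so selection compares values of $U$.

## 3 Analysis of the Active Part of the Program

### 3.1 A Tree Process

We replace node $i$ by the interval $(i-1,i]$. A *cone* from coordinate $z$ is generated by drawing $z'$ uniformly from $(0,z)$. If $z'\le n$, the cone is a new variable. Otherwise it is a gate with coordinate $z'$, whose two *edges* carry independent cones from $z'$. The *size* of a cone is its number of variables.

A gate with coordinate $z$ has *position* $1-n/z$, and so do its two edges. The output edge has coordinate $n+D$. Its position lies between $1/3$ and $\bar u:=\gamma/(1+\gamma)<1$. We draw the output edge at the top, so positions decrease downwards.

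**Lemma 1.** *A cone from position $u$ has size greater than $L$ with probability $u^L$. Given its shape, the positions of its gates are uniform in $(0,u)$ subject to decreasing downwards. Given only its size $L$, they form a set of $L-1$ independent uniform points of $(0,u)$.*

*Proof.* An edge at position $u$ draws a variable with probability $1-u$, and a gate at position $v<u$ with density $(1-u)/(1-v)^2$. The two edges of that gate each contribute a factor $1-v$. Hence every shape with admissible positions has density $1-u$. Any $L-1$ distinct positions can be arranged in exactly $(L-1)!$ such ordered binary trees. This gives the distribution of the positions and $\Pr(\text{size}=L)=(1-u)u^{L-1}$. ∎

The *tree process* runs in continuous time and starts with a cone on the output edge. Each edge *fires* at rate 1 and proposes to replace everything below it by an independent cone. A larger cone is accepted and a smaller one is rejected. A proposal of equal size is a *tie*.

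For a sampled training set, each new variable receives a column of $s$ independent fair bits, and ties are decided by $U$ and the selection rule. For the complete set, the (1+1) CGP accepts all ties and the (1+1) CGP\* rejects them. The process *ends* when the level reaches $k$, or at time $k^2$.

The edges fire at total rate below $2k$. So w.h.p. there are at most $k^4$ firings and variables, and all cones have size at most $\log^2k$. For a sampled training set, w.h.p. every set $A$ of at most $k$ of these variables satisfies
$$\big|U(A)-s2^{-|A|}\big|\le k\sqrt{s2^{-|A|}}.\tag{1}$$
Indeed, there are $e^{O(k\log k)}$ such sets among the first $k^4$ variables, and each fails with probability at most $2e^{-k^2/3}$.

**Lemma 2.** *Assume* (A) *and fix a constant $a$. The iterations of either algorithm can be coupled with the firings of the tree process so that w.h.p. the levels agree for the first $k^2(\log k)^a$ steps, or until the process ends.*

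*Proof.* Evaluate each offspring by following its genes downwards from the changed active gene. Call a node *seen* once it has been reached in an evaluation, including the initial one. The genes of unseen gates are independent and uniform given all previous evaluations: this holds initially, and mutations of inactive genes preserve it. The active gene changed by SAM is uniform among the active genes.

A draw $z'$ in the tree process corresponds to node $\lceil z'\rceil$. It hits each admissible unseen node with at most the probability that the algorithm does. We can therefore couple the two until a draw hits a seen node. W.h.p. there are at most $k^2(\log k)^{a+1}$ draws. A collision then has probability at most $k^4(\log k)^{2a+2}/n=o(1)$.

Without collisions, all variables drawn are distinct inputs, so their columns are independent. Since $s2^{-k}\ge k^3$, (1) implies $U(A')<U(A)$ whenever $|A|<|A'|$ and $|A|<k$. To see this, compare $A$ with a subset of $A'$ of size $|A|+1$. Selection thus follows the size rule of the tree process. ∎

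From now on we work with the tree process. The size of an edge is the number of variables below it, and it never decreases while the edge exists. A *leaf* is an edge of size 1, and a *cherry* is a gate whose two edges are leaves. A *move* is an accepted proposal of size at least 2. There are three kinds:

- a *split* replaces a variable by a cherry;
- a *swap* replaces a cherry by a cherry;
- a *large move* places a cone of size at least 3.

A cone is *fresh* if, given the past and its size, it is distributed as in Lemma 1. Every move places a fresh cone, since acceptance does not depend on the cone's shape or positions. Each edge inside a fresh cone carries a fresh cone, given its own position and size.

### 3.2 The Number of Moves at an Edge

**Lemma 3.** *Suppose that an edge $e$ at position $u$ carries a fresh cone of any size at some stopping time. The expected total size of the cones placed on $e$ by later moves is at most $C$. For large moves alone it is at most $Cu^{1/8}$.*

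*Proof.* Suppose that $e$ has size $L\ge2$ and carries a gate at position $v$. Moves at $e$ occur at rate at most $u^{L-1}$. One edge of the gate has size at most $\lfloor L/2\rfloor$, so the size of $e$ grows at rate at least $v^{\lfloor L/2\rfloor}$.

**Step 1: moves at a fixed size.** After an accepted tie, $v$ is the maximum of $L-1$ uniform points of $(0,u)$. So $v^{L-1}\ge u^{L-1}/2$ with probability $1/2$. In that case growth precedes the next move at $e$ with probability at least $1/3$.

Hence, from any state, an edge makes at most 6 moves at size $L$ in expectation. Given that one occurs, their expected total size is $O(L)$. At size 1 there is at most one move.

**Step 2: moves at large sizes are rare.** Let $B_L$ be the event that a move occurs at $e$ while it has size $L\ge2$. Consider all gates within depth $\lceil\log L\rceil$ below $e$ that are present while $e$ has size at most $L$. Each arises through a chain of at most $\lceil\log L\rceil$ cones, each placed on an edge of the previous one.

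By Step 1, each edge receives $O(L)$ cones of size at most $L$ in expectation. A uniform point $v\in(0,w)$ satisfies $\mathrm E[(w/v)^{1/2}]=2$. The sum of $(u/v)^{1/2}$ over the gates considered therefore has expectation at most
$$\sum_{j\le\lceil\log L\rceil}(CL^2)^j=e^{O(\log^2L)}.$$
Put $w_L=u\,\bar u^{(L-2)/2}$. By Markov's inequality, one of these gates lies below $w_L$ with probability at most $\bar u^{(L-2)/4}e^{O(\log^2L)}$.

A tree with $L$ leaves has a leaf within depth $\lceil\log L\rceil$. So as long as no such gate has appeared, the size grows at rate at least $w_L$. A move at $e$ comes first with probability at most $u^{L-1}/w_L\le\bar u^{(L-2)/2}$. Thus $\Pr(B_L)\le Ce^{-cL}$. Summing $O(L)\Pr(B_L)$ over $L$ proves the first claim.

**Step 3: large moves at low positions.** The top gate of a fresh cone lies below $u^{5/4}$ with probability at most $u^{1/4}$. By the first claim, $e$ ever carries such a gate with probability at most $Cu^{1/4}$.

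Otherwise, at size $L\ge2$, growth has rate at least $u^{(5/4)\lfloor L/2\rfloor}$. Large moves have rate at most $u^{\max(L-1,2)}\le u^{(3/2)\lfloor L/2\rfloor}$, so one comes first with probability at most $u^{1/4}$. At size 1, the move is large with probability $u$.

A large move at size $L$ therefore has probability at most $C\min(u^{1/4},e^{-cL})\le Cu^{1/8}e^{-cL/2}$. Multiply by $O(L)$ and sum over $L$. ∎

The output edge has *generation* 0. The edges of a cone placed on an edge of generation $j$ have generation $j+1$. This includes the initial cone.

**Lemma 4.** *There is a constant $p\ge1$ such that, for every $\theta\in(0,1)$ and every $j$, the expected number of edges of generation $j$ and position at least $\theta$ that ever exist is at most $2^{-j}\theta^{-p}$. The expected total size of all cones placed on edges of position at least $\theta$ is at most $C\theta^{-p}$.*

*Proof.* By Lemmas 1 and 3, the expected sum of $p$-th powers of the positions is multiplied by at most $2C/(p+1)$ from one generation to the next. Choose $p$ so that this factor is at most $1/2$. The second claim follows from the first and Lemma 3. ∎

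### 3.3 The Mass

The *mass* $M$ is the sum of the positions of the leaves. It is the rate at which leaves propose gates, and every such proposal raises the level. A split preserves $M$ in expectation. To understand swaps, we hide some information.

The *visible history* consists of everything that has happened, except the positions of the current cherries.

**Lemma 5.** *Given the visible history, the positions of the current cherries are independent. A cherry on an edge at position $u$, whose leaves have fired $j$ times in total, has density proportional to $(1-v)^j$ on $(0,u)$. In particular, a swap replaces its position by a stochastically larger one.*

*Proof.* By Lemma 1, a new cherry is uniform on $(0,u)$ given all other positions. While it remains a cherry, each firing of its leaves proposed a variable, which contributes a factor $1-v$ to the likelihood. No other visible event depends on $v$. ∎

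The *gain* of a swap at position $u$ is $u-2\,\mathrm E[v_{\rm old}\mid\text{visible history}]$. This is its expected effect on $M$, and by Lemma 5 it lies in $[0,u]$. For an edge $e$, let $M_e$ be the mass of its subtree. Let $I_e$ be the total gain of the swaps in that subtree since a given starting time. For the output edge and starting time 0 we write $I$.

**Lemma 6.** *Let $e$ have position $u$ and carry a fresh cone of size $L$ at a stopping time of the visible history, and let $b\ge1/k$. Follow its subtree until $I_e\ge b$, or $e$ is removed, or the process ends. Let $Z$ be the sum of the positions of all edges that belong to the subtree during this period, including $e$. Let $G$ be the sum, over the large moves in the subtree during this period, of the edge's position times the new cone's size. Then:*

1. $\mathrm E[Z]\le C\,(uL+b+\mathrm E[G])\log k$.
2. $\mathrm E[\sup|M_e-I_e|]\le uL+\mathrm E[G]+C\sqrt{u\,\mathrm E[Z]}$.
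3. *If $u\le\theta$, then $\mathrm E[G]\le C\theta^{1/8}\mathrm E[Z]$. For the output edge started at time 0, averaging also over $L$, we have $\mathrm E[G]\le C\theta^{-p}+C\theta^{1/8}\mathrm E[Z]$ for every $\theta\in(0,1)$.*

*Proof.* All these expectations are finite, since the process ends by time $k^2$.

(1) Let $W$ be the sum of the positions at which splits occur. A split or swap at position $w$ adds at most $2w$ to $Z$. A large move adds at most twice its contribution to $G$. An edge that carries a cherry has at most 6 swaps in expectation. It got its first cherry by a split, through a large move, or in the initial cone. Hence $\mathrm E[Z]\le C(uL+\mathrm E[W]+\mathrm E[G])$.

Put $\varepsilon=1/\log k$, and let $\Phi$ be the sum of $w^{1+\varepsilon}$ over the positions $w$ of the leaves of the subtree. The moves affect $\Phi$ as follows.

- A split at $w$ lowers $\Phi$ by $\frac{\varepsilon}{2+\varepsilon}w^{1+\varepsilon}$ in expectation.
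- A swap raises $\Phi$ in expectation by at most twice its gain. This follows from Lemma 5, since $2v-v^{1+\varepsilon}$ is increasing on $(0,1)$.
- A large move raises $\Phi$ by at most its contribution to $G$.

Initially $\Phi\le uL$, and always $\Phi\ge0$ and $I_e\le b+u$. So the sum of $w^{1+\varepsilon}$ over all splits has expectation at most $C(uL+b+\mathrm E[G])\log k$. For $w\ge k^{-2}$ we have $w\le4w^{1+\varepsilon}$. There are at most $k$ splits, so the remaining ones contribute at most $1/k\le b$ to $W$.

(2) Initially $M_e\le uL$. A large move changes $M_e$ by at most its contribution to $G$. A split at $w$ that places a gate at $v$ changes $M_e$ by $2v-w$. A swap changes $M_e-I_e$ by
$$(2v-w)-2\big(v_{\rm old}-\mathrm E[v_{\rm old}\mid\text{visible history}]\big).$$
The terms $2v-w$ sum to a martingale. The other terms sum to a martingale for the visible history. Each term is $O(w)$, and by Lemma 3 the sum of $w^2$ over all moves has expectation at most $Cu\,\mathrm E[Z]$. Apply Doob's inequality to both martingales.

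(3) By Lemma 3, an edge at position $w$ contributes at most $Cw^{9/8}$ to $\mathrm E[G]$. For $w\le\theta$ this is at most $C\theta^{1/8}w$. Lemma 4 counts the other edges. ∎

## 4 Analysis of Sampled Training Sets

By Lemma 6, the mass can become large only through swaps. We show that swaps are rarely accepted once it is large. Put
$$\eta=\frac1{16p},\qquad K=(\log k)^a,\qquad\omega=K^{-1/2},$$
where $a$ is a sufficiently large constant. Call a time $t\ge\omega$ *busy* if (1) holds for the variables created before $t$, and throughout $[t-\omega,t)$:

- the process has not ended;
- $M\ge K/4$ and the level is at least $K^{1+3\eta}$;
- the positions of the current edges sum to at most $K^{1+\eta}$.

**Lemma 7.** *There is a constant $c_0>0$, independent of $a$, such that the following holds on a sampled training set. Fix $t$, condition on everything up to time $t-\omega$, and let $Q$ be a cherry present then. The probability that $t$ is busy, $Q$ is still a cherry of the tree at time $t$, and a cherry proposed in its place at time $t$ would be accepted is $O(K^{-c_0})$.*

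*Proof.* Let $S_0$ be the set of variables in the tree at time $t-\omega$, and let $S$ be the current set. Each failure probability below refers to the intersection with the event that $t$ is busy. We use (1) only for subsets of $S_0$ and for $S$ itself.

**Untouched variables.** A variable of $S_0$ is *touched* when its leaf, or an edge above it, proposes a cone at least as large as the one it carries. The edges on a path have distinct sizes, so this happens at rate at most $\sum_{L\ge1}\bar u^{L-1}=O(1)$. With probability $1-O(\omega)$, both variables of $Q$ and at least half of $S_0$ are still untouched at time $t$.

**The level.** Put $t_1=t-K^{-1-2\eta}$. The level rises at rate at least $K/4$. So, except with probability $e^{-\Omega(\sqrt K)}$, it gains at least $2\log k+4$ between $t-\omega$ and $t_1$.

The rate of level changes is at most the sum of all positions. So, except with probability $K^{-\eta}$, the level has a constant value $\ell$ on $[t_1,t]$. Put $\lambda=s2^{-\ell}\ge k^3$ and write
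$$U(S)=\lambda+d\sqrt\lambda.$$
By (1), $|d|\le k$. By selection, $d$ does not increase on $[t_1,t]$.

**The outcome of a tie.** In the columns created after time $t-\omega$, uncover a row only once all untouched variables are true in it. This determines $U(S)$ and decides every tie, because parent and offspring both contain all variables that remain untouched.

Suppose that a tie during $[t_1,t]$ proposes to replace a set $R$ of $r\in\{1,2\}$ previously untouched variables. Let $m=|S\setminus S_0|$, so $m\ge2\log k+4$. Let $N$ count the rows in which all of $(S\cap S_0)\setminus R$ are true but some variable of $R$ is false. These rows are still covered in the $m$ newer columns. The offspring's value of $U$ is therefore distributed as the independent sum
$$\mathrm{Bin}\big(U(S),2^{-r}\big)+\mathrm{Bin}\big(N,2^{-r-m}\big).\tag{2}$$
Apply (1) to $S\cap S_0$ and to $(S\cap S_0)\setminus R$. It shows that $N2^{-m}$ differs from $(2^r-1)\lambda$ by at most $3k2^{-m/2}\sqrt\lambda\le\sqrt\lambda$. Hence the mean of (2) is
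$$\lambda+2^{-r}(d+\xi)\sqrt\lambda\qquad\text{for some }|\xi|\le1.\tag{3}$$

**Single variables push $d$ down.** Let $r=1$ and $h=c_1\sqrt{\ln K}$. With probability at least $ce^{-Ch^2}$, the first term of (2) falls at least $(h+1)\sqrt\lambda$ below its mean. With probability at least $1/2$, the second exceeds its mean by at most 1. Choose the constant $c_1$ so small that both happen with probability at least $K^{-\eta/2}$, and call this a *success*.

By (3), a success changes $d$ to at most $d/2-h$. If the offspring is rejected, the parent already satisfies this bound.

Untouched leaves propose variables at total rate $\Omega(K^{1+3\eta})$. The rate of successes therefore integrates to $\Omega(K^{\eta/2})$ over $[t_1,t]$. For large $a$ there are at least $\log k+2$ successes, except with probability $e^{-\Omega(K^{\eta/2})}$. They bring $d$ from at most $k$ to at most $-h$.

**The cherry is rejected.** Now let $R$ consist of the variables of $Q$, and let $d\le-h$. By (3), the mean of (2) is at most $\lambda$. It exceeds $U(S)$ by at least $(3|d|-1)\sqrt\lambda/4\ge h\sqrt\lambda/2$. By a Chernoff bound, the proposal is accepted with probability at most $e^{-h^2/8}=K^{-c_1^2/8}$. ∎

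**Theorem 8.** *Assume* (A). *On a sampled training set of $s\ge k^32^k$ rows, the (1+1) CGP and the (1+1) CGP\* satisfy $T_k\ge k^2/(\log k)^C$ w.h.p. The same holds for the (1+1) CGP\* on the complete training set.*

*Proof.* Apply Lemma 6 to the output edge with $b=K$ and $\theta=K^{-1/(2p)}$, so that $\theta^{1/8}=K^{-\eta}$. Let $\tau$ be the end of the period in that lemma. For large $a$, parts (1) and (3) give $\mathrm E[Z]=O(K\log k)$ and $\mathrm E[G]=o(K)$. By part (2), Lemma 4 and Markov's inequality, the following hold w.h.p.:

(i) $|M-I|\le K/4$ up to time $\tau$;

(ii) $Z\le K^{1+\eta}$;

(iii) at most $\sqrt K$ edges ever have position at least $K^{-4\eta}$.

We claim that w.h.p. $I$ never reaches $K$. For the (1+1) CGP\* on the complete set this is immediate, as there are no swaps.

On a sample, assume (1) and (i)–(iii), and let $\tau_0$ be the first time with $I\ge K/2$. Between $\tau_0$ and $\tau$ we have $M\ge K/4$. By (iii), the level $\ell$ then satisfies $K/4\le\sqrt K+\ell K^{-4\eta}$, so $\ell\ge K^{1+3\eta}$. Every time in $[\tau_0+\omega,\tau]$ is therefore busy.

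A cherry on an edge at position $u$ is swapped at rate at most $u$, with gain at most $u$. By Lemma 3, each edge carries $O(1)$ cherries in expectation. We bound the expected gain of three classes of swaps up to time $\tau$.

*Swaps in $(\tau_0,\tau_0+\omega]$.* While the bound in (ii) holds, these gain at most $\omega K^{1+\eta}$ in expectation.

*Swaps that remove a cherry younger than $\omega$.* Each cherry contributes at most $\omega u^2$, for a total of $O(\omega\,\mathrm E[Z])$.

*Other swaps at busy times.* By Lemma 7, their expected gain is at most
$$O(K^{-c_0})\;\mathrm E\Big[\int_0^\tau\sum u^2\,dt\Big],$$
where the sum is over the edges carrying a cherry. A cherry at position $v$ stops being a cherry at rate at least $2v$, and the process ends by time $k^2$. Since $v$ is initially uniform on $(0,u)$, its expected lifetime is $O(\log k)/u$. This class thus contributes $O(K^{-c_0}\,\mathrm E[Z]\log k)$.

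For large $a$, all three bounds are $o(K)$. Reaching $I\ge K$ requires a gain of at least $K/2-1$ after $\tau_0$, so Markov's inequality proves the claim.

It follows that w.h.p. the positions of the current edges sum to at most $K^2$ until the process ends. While this holds, a firing at level $\ell\ge k/2$ raises the level with probability at most $K^2/(2\ell-1)\le2K^2/k$. Among $k^2/K^3$ such firings, at most $2k/K$ raise the level in expectation.

All cones have size at most $\log^2k$ w.h.p., so passing from level $k/2$ to level $k$ needs $\Omega(k/\log^2k)$ rises. Hence w.h.p. it takes more than $k^2/K^3$ firings. If the process ends at time $k^2$ instead, the output edge alone has w.h.p. fired $k^2/2$ times. Lemma 2 transfers the bound to the algorithms. ∎

**Corollary 9.** *Let $n-1\le D\le\gamma n$, $s\to\infty$ and $\log s\le n^{1/5}$. W.h.p. both algorithms need at least $(\log s)^2/(\log\log s)^C$ evaluations to fit a static training set of $s$ uniformly random rows.*

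*Proof.* Take $k=\lfloor\log s-3\log\log s\rfloor$, so that $s\ge k^32^k$. W.h.p. no row is all true. By (1) and the coupling, every program below level $k$ evaluated in the first $k^2$ iterations has positive training error. Apply Theorem 8. ∎

## 5 A Matching Upper Bound

We show that the mass does not vanish. Large moves near the output can destroy much of it, so we follow subtrees that start at low positions.

**Theorem 10.** *Assume* (A). *On the complete training set, and on a sampled training set of $s\ge k^32^k$ rows, both algorithms satisfy $T_k\le k^2(\log k)^C$ w.h.p.*

*Proof.* Put $\theta=(\log k)^{-a}$ for a sufficiently large constant $a$, and put $\delta=\theta^{1/32}$ and $\Delta=2\log^3k$. Let $\mathcal E$ be the event that:

- there are at most $k^4$ firings, and all cones have size at most $\log^2k$;
- all edges of position at least $\theta$ have generation at most $\log k$;
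- no cone placed on such an edge has a gate below $\theta^{p+2}$.

The last property fails with probability $O(\theta^{-p}\theta^{p+1})$ by Lemmas 1 and 4. Lemma 4 also gives the second property, so $\mathcal E$ holds w.h.p.

**Trials.** Consider the leftmost path from the output. Call one of its first $\Delta$ edges *leading* if it has size at least 2 and all edges above it have position at least $\theta$. An edge carries a fresh cone when it becomes leading. A *trial* is a leading edge of position below $\theta$.

On $\mathcal E$, fewer than $\Delta$ edges of the path have position at least $\theta$. So at any time on $\mathcal E$, the first edge of the path that is a leaf or lies below $\theta$ has position at least $\theta^{p+2}$. It is either a leaf or a trial.

Let $N$ be the number of edges that are ever leading, and $R$ the number of large moves at leading edges. A leading edge can be removed only by such a move, so $N\le\Delta(1+R)$. For any $\zeta\in(0,1)$, Lemmas 3 and 4 give
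$$\mathrm E[R]\le C\zeta^{-p}+C\zeta^{1/8}\mathrm E[N].$$
Taking $\zeta=\Delta^{-9}$ yields
$$\mathrm E[N]=O(\Delta^{9p+1}).\tag{4}$$
The exponent in (4) does not depend on $a$.

**One trial.** Let a trial $e$ start at position $u\ge\theta^{p+2}$ with size $L\le\log^2k$, and fix a later time $t$. We show that
$$\Pr\big(\mathcal E,\ e\text{ present and the process running at }t,\ M_e(t)<\delta u\big)=O(\sqrt\delta\log^3k).\tag{5}$$
Put $b_j=2^ju/\delta$ for $j\ge0$. Lemma 6 with $b=b_j$ gives
$$\mathrm E[Z]=O(b_j\log k),\qquad\mathrm E[G]=O(\delta^4b_j\log k),\qquad\mathrm E[\sup|M_e-I_e|]=O(b_j\sqrt\delta\log^2k).$$

*Case 1: $b_{j-1}\le I_e(t)<b_j$ for some $j\ge1$.* Then $M_e(t)<\delta u$ forces $|M_e-I_e|\ge b_j/4$, which has probability $O(\sqrt\delta\log^2k)$. On $\mathcal E$ we have $I_e\le k^4$, so only $O(\log k)$ values of $j$ occur.

*Case 2: $I_e(t)<b_0$.* Put $\alpha=1/(\delta u)$ and define
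$$\Pi=\prod_{\text{leaves of the subtree}}\frac1{1+\alpha w}\ \ge\ e^{-\alpha M_e},$$
where $w$ is the position of the leaf. We use the identity
$$\frac1w\int_0^w\frac{dv}{(1+\alpha v)^2}=\frac1{1+\alpha w}.\tag{6}$$
The initial cone contains a cherry, so summing (6) over its gates shows that initially $\mathrm E[\Pi]\le\delta L$. By (6), splits preserve $\mathrm E[\Pi]$. By Lemma 5, swaps do not increase it. A large move increases $\Pi$ by at most $\alpha$ times the mass it removes, hence by at most $\alpha$ times its contribution to $G$.

Stop at $t$ or at the end of the period of Lemma 6 for $b=b_0$, whichever comes first. Then
$$\mathrm E[\Pi]\le\delta L+O(\alpha\delta^4b_0\log k)=O(\delta\log^2k).$$
Since $M_e<\delta u$ implies $\Pi\ge\exp(-1)$, Markov's inequality completes the proof of (5).

**Conclusion.** Put $\mu=\delta\theta^{p+2}$. For large $a$, (4) and (5) show the following for every fixed $t$: with probability $1-o(1)$, either the process has ended or $M(t)\ge\mu$.

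Let $t^*=4k/\mu$. The expected running time before $t^*$ with $M<\mu$ is $o(t^*)$. So w.h.p. the process ends before $t^*$ or $\int_0^{t^*}M\,dt\ge2k$. The level rises at rate at least $M$, so w.h.p. it reaches $k$ by time $t^*$. This takes at most $4kt^*$ firings w.h.p., and Lemma 2 applies. ∎

With $k$ as in Corollary 9, both algorithms thus reach generalisation error $O(\log^3s/s)$ in $(\log s)^{2\pm o(1)}$ evaluations w.h.p.

## 6 Analysis of Neutral Moves on the Complete Training Set

The remaining case is the (1+1) CGP on the complete training set, where all swaps are accepted. The bound of Theorem 8 fails here.

**Theorem 11.** *Assume* (A). *On the complete training set, the (1+1) CGP satisfies $T_k\le k^{9/5}(\log k)^C$ w.h.p.*

*Proof.* Keep the notation of the previous proof. Consider a trial starting at position at least $\theta^{p+2}$ with size at most $\log^2k$. We show that, except with probability $O(\delta\log^2k)$, it is removed or the process ends within time $k^{4/5}(\log k)^C$.

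Let $e_0$ be the leftmost edge of size 2 in the trial's initial subtree. By Lemmas 1 and 3, except with probability $O(\theta^{1/8}\log^2k)$, its position is at least $\theta^{p+3}$ and no edge of the trial above $e_0$ ever undergoes a large move.

**An auxiliary tree.** Run a second process from $e_0$ with the same firings. It ignores proposals of size at least 3 at edges of size at least 2. At leaves, it replaces such proposals by independent cherries.

In this process an edge at position $w$ swaps its cherry at rate $w(1-w)$, until a leaf of that cherry proposes a gate. We then say that the cherry *matures*, and it is never replaced afterwards. A cherry at position $wV$ matures at rate $2wV$. So the mature gate has relative position $V$ with density proportional to
$$\frac{2V}{1-w+2V},\qquad0<V<1.$$
For $w\le1/3$, this density divided by $V^{1/4}$ is increasing. Its distribution function therefore satisfies $F_w(x)\le x^{5/4}$. Thus $\xi=F_w(V)$ is uniform on $(0,1)$, and $V\ge\xi^{4/5}$.

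Give $e_0$ weight 1. If an edge has weight $y$, give both edges of its mature gate weight $y\xi$. The factors $\xi$ are independent, and an edge of weight $y$ has position at least $\theta^{p+3}y^{4/5}$. At depth $j$, the weights have expected sum 1 and expected sum of squares $(2/3)^j$.

Put $y_0=\delta/(2k)$. Let $\Lambda$ consist of the first edge of weight below $y_0$ on each downward path, and let $Y$ be its total weight. The bound on squares shows that, except with probability $O(1/k)$, there are at most $k^4$ edges above $\Lambda$, all of depth below $\log^2k$. It also shows that their expected total weight is $O(\log^2k)$.

By (6), the product of $(1+y/\delta)^{-1}$ over the weights $y$ in $\Lambda$ has expectation at most $\delta$. This product is at least $e^{-Y/\delta}$, so $\Pr(Y<\delta)=O(\delta)$.

**Large moves.** Call an edge above $\Lambda$ *spoiled* if it undergoes a large move in the original process. An edge of $\Lambda$ with no spoiled edge above it also appears in the original tree, as long as the trial is present and the process runs.

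Condition on the history until an edge receives its weight $y$. By Lemma 3, it is spoiled with probability $O(\theta^{1/8})$. The weight of $\Lambda$ below it is the limit of a martingale whose increments have summable variances, so it has second moment $O(y^2)$.

By Cauchy–Schwarz, the expected weight of $\Lambda$ below spoiled edges is $O(\theta^{1/16}\log^2k)=O(\delta^2\log^2k)$. So, except with probability $O(\delta\log^2k)$, weight at least $\delta/2$ is unaffected. This weight is carried by at least $k$ edges with disjoint subtrees.

**Time.** Every edge above $\Lambda$ has position at least $w_0=\theta^{p+3}y_0^{4/5}$. From any state it obtains a mature gate within time $1/w_0$ with probability $\Omega(1)$. Indeed, it suffices that it receives a cherry with $V\ge1/2$, which then matures.

Except with probability $O(1/k)$, each of these edges therefore takes time at most $(\log^2k)/w_0$. All of $\Lambda$ then exists within time $(\log^4k)/w_0=k^{4/5}(\log k)^{O(1)}$, and the level has reached $k$. This proves the claim about one trial.

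By (4), w.h.p. there are $(\log k)^{O(1)}$ trials and the claim holds for all of them. On $\mathcal E$, whenever no trial is present, a leaf becomes leading at rate at least $\theta^{p+2}$. The expected time on $\mathcal E$ without a trial is thus at most $\theta^{-p-2}\mathrm E[N]$. Hence level $k$ is reached within time $k^{4/5}(\log k)^C$ w.h.p. Firings occur at rate below $2k$, and Lemma 2 finishes the proof. ∎

## 7 Conclusions and Discussions

With linearly many gates and $k\le n^{1/5}$, the (1+1) CGP needs $k^{2\pm o(1)}$ evaluations to collect $k$ variables on a sampled training set of at least $k^32^k$ rows. This limits the savings observed in [3] and separates CGP from TGP on samples of polynomial size.

The results also qualify the benefit of neutral moves. They give a polynomial speedup for this target on the complete training set. On a sample they improve it by at most a power of $\log k$, however large the sample is, because noise breaks the ties on which the speedup depends.

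We have not proved a matching upper bound for fitting a sample exactly. When few errors remain, fitness no longer orders programs by their number of variables, and the size rule of our tree process fails. The exponent $9/5$ is probably not optimal either: a first-moment calculation that ignores large moves suggests about $1.65$. Finally, the time to fit the complete training set from a random start involves levels at which subtrees share nodes, which our coupling does not cover.

## A Useful Tools for the Analysis

We use the following standard facts.

- **Chernoff bounds.** If $X$ is a sum of independent Bernoulli variables with mean $\mu$, then $\Pr(X\le\mu-x)\le e^{-x^2/(2\mu)}$ for $x\ge0$. For $0\le x\le\mu$, also $\Pr(|X-\mu|\ge x)\le2e^{-x^2/(3\mu)}$.
- **Binomial lower tails.** There are absolute constants $c,C>0$ such that $\Pr(\mathrm{Bin}(m,1/2)\le m/2-x)\ge ce^{-Cx^2/m}$ for large $m$ and $0\le x\le m/10$ (see [11, Section 7.3]). Every binomial variable is at most its mean plus 1 with probability at least $1/2$.
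- **Integrated rates.** The probability that the integrated rate of a counting process reaches $\mu$ before $\mu/2$ events have occurred is at most $e^{-\mu/8}$.
- **Competing events.** Suppose that one event has rate at least $\alpha$ and another has rate at most $\beta$, as long as neither has occurred. Then the second occurs first with probability at most $\beta/(\alpha+\beta)$.
- **Doob's inequality.** A square-integrable martingale $X$ with $X_0=0$ satisfies $\mathrm E[\sup_tX_t^2]\le4\sup_t\mathrm E[X_t^2]$.
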